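# Kleene's Recursion Theorem in Numberings Optimal for Behaviourally Correct Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Jain and Stephan proved that, for finite, explanatory and vacillatory convergence, a numbering which is optimal for learning and in which witnesses for Kleene's Recursion Theorem can be found is acceptable in the corresponding sense. They left behaviourally correct convergence open. This paper settles that case and locates the exact threshold. Consider the numberings which are optimal for behaviourally correct learning. If the witnesses can be computed outright, the numbering is acceptable. If they can be found with a constant number of mind changes, it is acceptable relative to the halting problem, although one mind change already permits a non-acceptable numbering. If the bound on the mind changes tends to infinity, however slowly, there need not even be a behaviourally correct translation into the numbering.

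**Keywords.** Inductive inference, Kleene's Recursion Theorem, acceptable numberings, behaviourally correct learning, mind changes.

## 1 Introduction

Kleene's Recursion Theorem (KRT) provides programs which use their own index. In an acceptable numbering such programs can be computed. Riccardi [Ric81] and Royer [Roy87] investigated how features of this kind relate to acceptability. Case and Moelius [CM12, Moe09] considered numberings in which self-referential programs are available only non-constructively or in the limit. Jain and Stephan [JS10] studied another feature of acceptable numberings: they are *optimal* for learning, that is, they can serve as the hypothesis space for every learnable class.

Neither feature alone implies acceptability. Case, Jain and Stephan [CJS18, Theorem 9] showed that together they do: if $I$ is finite, explanatory or vacillatory convergence, then every $I\mathsf{Krt}$-numbering which is optimal for $I$-learning is $I$-acceptable. Their proof applies the procedure for KRT to the conjectures of a learner and needs these conjectures to be finite in number. A behaviourally correct learner can make infinitely many. They therefore asked whether some $\mathsf{BcKrt}$-numbering is optimal for $\mathsf{Bc}$-learning without being $\mathsf{Bc}$-acceptable [CJS18, Open Problem 11]. The closest earlier result appears to be their remark that such a numbering cannot be optimal for any of the other three criteria.

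The present paper constructs such a numbering. It is even an $\mathsf{ExKrt}$-numbering, and the number of mind changes can be kept below any given unbounded nondecreasing recursive function. Under a constant bound, in contrast, the infinitely many conjectures of a $\mathsf{Bc}$-learner can be exploited, and they yield more than $\mathsf{Bc}$-acceptability. In particular, a numbering is acceptable iff it satisfies KRT effectively and is optimal for $\mathsf{Bc}$-learning.

## 2 Technical Definitions and Overview

Unexplained notions from recursion theory are as in [Soa87]. The pairing function is $\langle x,y\rangle=(x+y)(x+y+1)/2+y$. Thus $\langle0,0\rangle=0$, and $\langle x,y\rangle>y$ for all other pairs. A *numbering* $\psi$ is a uniformly partial recursive list of all partial recursive functions. An acceptable numbering $\varphi$ is fixed, $W_e$ is the domain of $\varphi_e$, and $K$ is the halting problem. An additional subscript $s$ denotes the finite part enumerated in $s$ steps.

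Partial functions are identified with their coded graphs. The $c$-th *slice* of $\alpha$ is the function $\alpha^{[c]}(x)=\alpha(\langle c,x\rangle)$. A *text* for $\alpha$ is an infinite sequence listing its graph, possibly with repetitions and pause symbols $\#$. The set of data in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $\alpha$ if $\mathrm{content}(\sigma)\subseteq\alpha$. For total $f$, the sequence $f[n]$ lists in order the data for the arguments below $n$.

A sequence in $\mathbb N\cup\{?\}$ *$\mathsf{Bc}$-converges* to a set $E\subseteq\mathbb N$ if almost all its terms are in $E$. Such a sequence *$\mathsf{Vac}$-converges* if it has finite range, *$\mathsf{Ex}$-converges* if it is eventually constant, and *$\mathsf{Fin}$-converges* if it is constant after an initial block of symbols $?$. Below, $I$ is one of these four criteria.

**Definition 1** (see [JS10, CJS18]). A *learner* is a recursive map from finite sequences to $\mathbb N\cup\{?\}$. It *$I_\psi$-learns* a class if, on every text for a member $\alpha$, its outputs $I$-converge to the set of $\psi$-indices of $\alpha$. The numbering $\psi$ is *optimal for $I$-learning* if every $I_\varphi$-learnable class is $I_\psi$-learnable. It is *effectively optimal* if an index of the new learner can be computed from an index of the old one.

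If $M$ $\mathsf{Bc}_\psi$-learns $\alpha$, then every sequence over $\alpha$ extends to a *locking sequence* $\sigma$ over $\alpha$, meaning that $\psi_{M(\tau)}=\alpha$ for all $\tau\sqsupseteq\sigma$ over $\alpha$. Otherwise one could build a text on which $M$ errs infinitely often; this argument is due to Blum and Blum [BB75].

**Definition 2** ([CJS18]). The numbering $\psi$ is *$I$-acceptable* if there is a recursive $t$ such that, for each $e$, the sequence $t(e,0),t(e,1),\ldots$ $I$-converges to the set of $\psi$-indices of $\varphi_e$.

So $\mathsf{Fin}$-acceptable means acceptable, and $\mathsf{Ex}$-acceptable means that there is a $K$-recursive translation from $\varphi$. Acceptable numberings are optimal for all four criteria, $\mathsf{Ex}$-acceptable ones for $\mathsf{Ex}$ and $\mathsf{Vac}$, and $\mathsf{Vac}$-acceptable ones for $\mathsf{Vac}$ [JS10, CJS18].

**Definition 3.** Given $\psi$, call $c$ a *fixed point* of $\alpha$ if $\psi_c=\alpha^{[c]}$.

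(a) [Moe09] $\psi$ is an *$I\mathsf{Krt}$-numbering* if there is a recursive $g$ such that, for each $p$, the sequence $g(p,0),g(p,1),\ldots$ $I$-converges to the set of fixed points of $\psi_p$.

(b) For $I=\mathsf{Ex}$, such a $g$ with values in $\mathbb N$ is called a *solver*. It is *$h$-bounded* if, for each $p$, at most $h(p)$ numbers $s$ satisfy $g(p,s+1)\ne g(p,s)$.

The $\mathsf{FinKrt}$-numberings are those with a $0$-bounded solver. Every numbering with a solver is a $\mathsf{BcKrt}$-numbering. The main result is the following trichotomy, whose last part answers the question of Case, Jain and Stephan.

**Theorem 4.** *Let $h$ be a nondecreasing recursive function. Consider the numberings which are optimal for $\mathsf{Bc}$-learning and have an $h$-bounded solver.*

(a) *If $h$ is identically $0$, all of them are acceptable.*

(b) *If $h$ is bounded and not identically $0$, all of them are $\mathsf{Ex}$-acceptable, but not all are acceptable.*

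(c) *If $h$ is unbounded, not all of them are $\mathsf{Bc}$-acceptable.*

The proof is distributed as follows.

- Section 3 proves part (a) and the first half of (b) (Theorems 6 and 10). It also determines the sets of criteria for which a $\mathsf{FinKrt}$-numbering can be optimal (Corollary 7).
- Section 4 proves part (c) and a version for effective optimality (Theorems 14 and 15).
- Section 5 gives a non-acceptable example with a $1$-bounded solver (Theorem 16). This completes (b), since the limits for the finitely many $p$ with $h(p)=0$ can be built into the solver.

One device from [CJS18, Theorem 15] is used repeatedly. A *line* is a sequence of indices $p_0,p_1,\ldots$ in which each $p_{r+1}$ is positive and is a fixed point of $\psi_{p_r}$. The line *carries* the functions $\psi_{p_r}$, and $\psi_{p_0}$ is its *head*. Let $\mathcal F$ consist of the total functions $f$ such that $f(x)$ always has the form $\langle x,v\rangle$. The functions $f_v(x)=\langle x,v\rangle$ form a $\mathsf{Fin}_\varphi$-learnable subclass of $\mathcal F$.

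**Lemma 5.** *A line carries at most one member of $\mathcal F$. If its head is finite, it carries only finite functions.*

**Proof.** If $\psi_{p_r}=f\in\mathcal F$, then each later function on the line maps $0$ to $f(x)$ for some $x>0$, so it is not in $\mathcal F$. Slices of finite functions are finite. □ (**Lemma 5**)

## 3 When the Mind Changes are Bounded by a Constant

For the numbering $\psi$ under consideration, fix a number $y$ which is not the value of $\psi_0$ at $0$. Let $u(c,x)$ be the datum which assigns $y$ to the argument $\langle c,\langle0,x\rangle\rangle$. Such data are called *neutral*. They have two uses.

- (N1) Suppose that $\alpha$ is undefined at $\langle c,\langle0,x\rangle\rangle$. Add $u(c,x)$ to $\alpha$ exactly if $\psi_c(\langle0,x\rangle)$ is undefined. The $c$-th slice then differs from $\psi_c$ at $\langle0,x\rangle$. This is called *spoiling $c$ at $x$*.
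- (N2) If $c$ is a fixed point of $\alpha$ and $u(c,0)\in\alpha$, then $\psi_c^{[0]}(0)=y$. Hence $0$ is not a fixed point of $\psi_c$.

The classes to be learnt consist of finite extensions of r.e. sets, as in the familiar separation of $\mathsf{Bc}$ from $\mathsf{Ex}$ for languages (see [OSW86]). The last step of the next proof is the one used in [CJS18, Theorem 9].

**Theorem 6.** *A numbering is acceptable iff it is a $\mathsf{FinKrt}$-numbering and optimal for $\mathsf{Bc}$-learning.*

**Proof.** Acceptable numberings have both properties. Conversely, let $\psi$ be optimal for $\mathsf{Bc}$-learning, and let $g$ be a recursive function such that $g(p)$ is always a fixed point of $\psi_p$.

For each $i$, run the following construction. Let $\sigma_0$ consist of the single datum assigning $i$ to $\langle0,\langle1,0\rangle\rangle$, and let $D_0=\{0\}$. Stage $s$ searches for $\tau\sqsupseteq\sigma_s$ such that

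- all data in $\mathrm{content}(\tau)-\mathrm{content}(\sigma_s)$ are neutral, and
- $\varphi_i(\tau)$ converges to a conjecture $p\in\mathbb N$ with $g(p)\notin D_s$.

If the search succeeds, put $\tau_s=\tau$, $c_s=g(p)$ and $D_{s+1}=D_s\cup\{c_s\}$. Obtain $\sigma_{s+1}$ by appending to $\tau_s$ the datum $u(c_s,0)$ and the finitely many data
$$\langle c_r,\langle d,x\rangle\rangle\mapsto\varphi_{e,s}(x),\qquad\text{where } r=\langle e,n\rangle\le s,\quad 0<d\le s,\quad \varphi_{e,s}(x){\downarrow}.$$
Let $\beta_i$ be the union of the contents of all $\sigma_s$ which get defined. The $c_s$ are distinct and positive, so $\beta_i$ is a function. It is partial recursive uniformly in $i$.

Let $\mathcal S$ consist of all functions obtained from some $\beta_i$ by adding finitely many neutral data. This class is $\mathsf{Bc}_\varphi$-learnable: read off $i$ and conjecture $\beta_i$ together with the neutral data seen so far. Choose $i$ such that $M=\varphi_i$ $\mathsf{Bc}_\psi$-learns $\mathcal S$, and consider the construction for this $i$.

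Suppose that stage $s$ does not end. Then $\beta_i=\mathrm{content}(\sigma_s)$. Spoiling every $c\in D_s$ at a sufficiently large $x$ gives a function $\alpha\in\mathcal S$ without fixed points in $D_s$. On a text for $\alpha$ beginning with $\sigma_s$, the learner eventually outputs an index $p$ of $\alpha$. Then $g(p)\notin D_s$, so the search succeeds after all.

Hence all stages end, and the $\tau_s$ are longer and longer initial segments of a text for $\beta_i$. There is thus an $s_0$ such that $c_s$ is a fixed point of $\beta_i$ for all $s\ge s_0$. Given $e$, let $c=c_{\langle e,s_0\rangle}$. Then $\psi_c^{[d]}=\varphi_e$ for all $d>0$, and $g(c)>0$ by (N2). So the recursive function $e\mapsto g(c_{\langle e,s_0\rangle})$ translates $\varphi$ into $\psi$. □ (**Theorem 6**)

**Corollary 7.** *The sets of criteria for which a $\mathsf{FinKrt}$-numbering can be optimal, to the exclusion of the others, are exactly $\emptyset$, $\{\mathsf{Vac}\}$, $\{\mathsf{Ex},\mathsf{Vac}\}$ and $\{\mathsf{Fin},\mathsf{Ex},\mathsf{Vac},\mathsf{Bc}\}$.*

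**Proof.** By Theorem 6 and [CJS18, Theorem 9], optimality for $\mathsf{Bc}$ or $\mathsf{Fin}$ makes such a numbering acceptable, and optimality for $\mathsf{Ex}$ makes it $\mathsf{Ex}$-acceptable. So no other set occurs. The empty set occurs by [CJS18, Theorem 15], and the full set occurs for $\varphi$.

There is an $\mathsf{Ex}$-acceptable numbering $\vartheta$ in which no infinite r.e. set consists of indices of infinite functions [CJS18, Lemma 18 and Theorem 19]. There is also a $\mathsf{Vac}$-acceptable one with the same property for $K$-r.e. sets [CJS18, Lemma 20 and Theorem 21]. In either case, define a $\mathsf{FinKrt}$-numbering $\psi$ by making $\langle b,0\rangle,\langle b,1\rangle,\ldots$ a line with head $\vartheta_b$. It is again $\mathsf{Ex}$-acceptable, respectively $\mathsf{Vac}$-acceptable.

By Lemma 5, indices of the $f_v$ lie on distinct lines with infinite heads. Hence they cannot be found recursively in the first case, nor $K$-recursively in the second. So the first numbering is not acceptable and the second is not $\mathsf{Ex}$-acceptable. They realise the two remaining sets. □ (**Corollary 7**)

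When mind changes are allowed, the numbers $c_s$ above might later be withdrawn. The next lemma finds infinitely many outputs which are final. Recall that an r.e. set $R$ is *hypersimple* if its complement is infinite and no recursive sequence of pairwise disjoint finite sets, given by canonical indices, has all its members meeting the complement. Such sets exist [Soa87]. Fix one with $0\in R$.

**Lemma 8.** *Let $\psi$ be optimal for $\mathsf{Bc}$-learning and have an $m$-bounded solver, where $m\in\mathbb N$. Let $\beta$ be partial recursive such that, for all $c$ and $x$, the value $\beta(\langle c,\langle0,x\rangle\rangle)$ is $y$ if $x\in R$ and undefined otherwise. Then $\beta$ has an infinite r.e. set of fixed points.*

**Proof.** Let $\mathcal S$ consist of the extensions of $\beta$ by finitely many neutral data. It is $\mathsf{Bc}_\varphi$-learnable, so some $M$ $\mathsf{Bc}_\psi$-learns it. An *$n$-extension* of $\alpha\in\mathcal S$ arises by adding finitely many $u(c,x)$ with $x\ge n$, possibly none. For $r\le m$, let $g_r(p)$ be the output of the solver on $p$ after exactly $r$ mind changes, if that many occur. Each $g_r$ is partial recursive. For $\sigma$ over $\alpha$, consider the r.e. set
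$$V_r(\sigma,\alpha)=\{g_r(M(\tau)):\tau\sqsupseteq\sigma\text{ is over }\alpha\text{ and }g_r(M(\tau)){\downarrow}\}.$$

*If $V=V_r(\sigma,\alpha)$ is finite, then for all sufficiently large $n$ every $n$-extension $\alpha'$ of $\alpha$ satisfies $V_r(\sigma,\alpha')=V$.* Suppose otherwise. Then, given any $n$, one can find by search a finite set $Y\subseteq[n,\infty)$ and a sequence $\tau\sqsupseteq\sigma$ such that $g_r(M(\tau)){\downarrow}\notin V$ and each datum of $\tau$ is in $\alpha$ or has the form $u(c,x)$ with $x\in Y$. Here $Y\not\subseteq R$, as otherwise $\tau$ would be over $\alpha$. Repeating the search with $n>\max Y$, and so on, contradicts the hypersimplicity of $R$.

Now one attempts to choose, for $r=m+1,m,\ldots,0$, a function $\alpha_r\in\mathcal S$, a locking sequence $\sigma_r$ for it, a number $n_r$ and a finite set $D_r$ such that every $n_r$-extension $\alpha'$ of $\alpha_r$ satisfies:

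(i) $V_j(\sigma_r,\alpha')\subseteq D_r$ whenever $r\le j\le m$;

(ii) $D_r$ contains no fixed point of $\alpha'$.

Start with $\alpha_{m+1}=\beta$, any locking sequence, $n_{m+1}=0$ and $D_{m+1}=\emptyset$. Given the objects for $r+1$, let $V=V_r(\sigma_{r+1},\alpha_{r+1})$.

If $V$ is finite, take $n\ge n_{r+1}$ as in the statement above. Take $x\ge n$ outside $R$ and so large that $\alpha_{r+1}$ contains no $u(c,x)$. Obtain $\alpha_r$ by spoiling all $c\in V$ at $x$. Let $n_r=x+1$ and $D_r=D_{r+1}\cup V$, and extend $\sigma_{r+1}$ to a locking sequence $\sigma_r$ for $\alpha_r$. Every $n_r$-extension of $\alpha_r$ is an $n$-extension of $\alpha_{r+1}$ and keeps the members of $V$ spoilt. Thus (i) and (ii) hold.

This choice cannot succeed down to $r=0$, because the limit of the solver on $M(\sigma_0)$ would be a fixed point of $\alpha_0$ in $D_0$. So $V$ is infinite for some $r$. For this $r$, let $\tau\sqsupseteq\sigma_{r+1}$ be over $\alpha_{r+1}$. The limit of the solver on $M(\tau)$ is a fixed point of $\alpha_{r+1}$. By (i) and (ii) for $r+1$, it is reached after at most $r$ mind changes. It therefore equals $g_r(M(\tau))$ whenever this is defined. Hence $V$ consists of fixed points of $\alpha_{r+1}$. Almost all slices of $\alpha_{r+1}$ and $\beta$ agree, so almost all members of $V$ are fixed points of $\beta$. □ (**Lemma 8**)

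The r.e. set of Lemma 8 is not known in advance, so functions will be assigned to the slices of $\beta$ by a limiting process. Each revision leaves finitely many unwanted values behind. Repeated self-reference removes them.

**Lemma 9.** *Let $\psi$ have a solver and let $\theta$ be a total $K$-recursive function. There are uniformly partial recursive functions $\gamma_c$ such that, from $c$ and any $\psi$-index of $\gamma_c$, one can compute with oracle $K$ a $\psi$-index of $\varphi_{\theta(c)}$.*

**Proof.** For finite functions $X$, define $\Gamma(X,e)$ as follows. Let $\Gamma(\emptyset,e)=\varphi_e$. For $X\ne\emptyset$, let
$$\Gamma(X,e)^{[d]}=\Gamma(X^{[d]},e)\qquad(d>0).$$
Let the $0$-th slice be $X^{[0]}$ if $\psi_0$ is infinite, and the total extension of $X^{[0]}$ by zeros if $\psi_0$ is finite. In both cases it differs from $\psi_0$. For $d>0$, the slice $X^{[d]}$ is empty or has a smaller largest argument than $X$. So the recursion terminates, $\Gamma(X,e)$ is uniformly partial recursive, and by induction $X\subseteq\Gamma(X,e)$.

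Let $\theta_s$ be a recursive approximation of $\theta$. Begin enumerating $\gamma_c$ as $\Gamma(\emptyset,\theta_0(c))$. Whenever the approximation changes to a new value $e$, continue with $\Gamma(X,e)$, where $X$ is the part enumerated so far. Then $\gamma_c=\Gamma(X_c,\theta(c))$ for a finite function $X_c$ which can be found with oracle $K$.

Suppose that $\psi_p=\Gamma(X,e)$ with $X\ne\emptyset$. The limit $d$ of the solver on $p$ is positive, and hence $\psi_d=\Gamma(X^{[d]},e)$. Starting with $X_c$, repeat this $K$-recursive step until the finite function is empty. □ (**Lemma 9**)

**Theorem 10.** *If $\psi$ is optimal for $\mathsf{Bc}$-learning and has an $m$-bounded solver for some constant $m$, then $\psi$ is $\mathsf{Ex}$-acceptable.*

**Proof.** Using $K$, go through $n=\langle i,e\rangle=0,1,2,\ldots$. If $W_i$ has an element larger than $n$ and than all elements chosen before, choose such an element $c$ and put $\theta(c)=e$. Let $\theta$ be $0$ on the numbers never chosen. Then $\theta$ is $K$-recursive and maps every infinite r.e. set onto $\mathbb N$.

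Take the $\gamma_c$ from Lemma 9. Define $\beta$ on the arguments $\langle c,\langle0,x\rangle\rangle$ as Lemma 8 requires, and put $\beta(\langle c,\langle d,x\rangle\rangle)=\gamma_c(x)$ for $d>0$. Let $W$ be an infinite r.e. set of fixed points of $\beta$.

Given $e$, use $K$ to find $c\in W$ with $\theta(c)=e$ and the limit $d$ of the solver on $c$. By (N2), $d>0$, so $\psi_d=\gamma_c$. Lemma 9 now yields a $\psi$-index of $\varphi_e$. This translation is $K$-recursive. □ (**Theorem 10**)

## 4 When the Bound Tends to Infinity

The counterexample must offer infinitely many conjectures for one function while letting them share a few fixed points. The first two lemmas prepare this sharing. The third hides the fixed points at sparse positions.

A *state* is a coded pair $q=(D_q,\ell_q)$ of a finite set and a number. Write $k\le q$ if $D_k\subseteq D_q$ and $\ell_k\le\ell_q$. Let $\mathrm{st}(\sigma)=(\mathrm{content}(\sigma),|\sigma|)$. The following normal form is the partially set-driven learner of Doskoč and Kötzing [DK20]; see also [KSS17]. A proof is included to display the uniformity.

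**Lemma 11.** *There are uniformly partial recursive functions $\eta_{i,q}$ with the following property. If $\varphi_i$ is a learner which $\mathsf{Bc}_\varphi$-learns $\alpha$, then some state $k$ satisfies*
$$D_k\subseteq\alpha,\qquad \eta_{i,q}=\alpha\ \text{ for all }q\ge k\text{ with }D_q\subseteq\alpha. \tag{1}$$

**Proof.** Let $H_\sigma$ be the graph of the function conjectured by $\varphi_i$ on $\sigma$, and empty if there is no conjecture. Let $S_q$ be the finite set of sequences with content in $D_q$ and length at most $\ell_q$. Order sequences by their codes and put
$$E_q=\bigcup_{\sigma\in S_q}\Bigl(\ \bigcap_{\rho\in S_q}H_{\sigma\rho}\ \cap\bigcap_{\sigma'\in S_q,\ \sigma'<\sigma}\ \bigcup_{\rho\in S_q}H_{\sigma'\rho}\Bigr).$$
These sets are r.e. uniformly in $i$ and $q$. Obtain $\eta_{i,q}$ from $E_q$ by keeping the first value enumerated for each argument.

Let $\sigma_0$ be a locking sequence for $\alpha$. Choose $k$ with $D_k\subseteq\alpha$ such that $S_k$ contains $\sigma_0$ and, for each $\sigma<\sigma_0$ over $\alpha$, some $\rho$ with $H_{\sigma\rho}=\alpha$. Let $q$ be as in (1). The terms for $\sigma<\sigma_0$ are contained in $\alpha$ by their first intersection. Those for $\sigma>\sigma_0$ are contained in $\bigcup_{\rho\in S_q} H_{\sigma_0\rho}=\alpha$. The term for $\sigma_0$ equals $\alpha$. □ (**Lemma 11**)

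For arbitrary $i$ and $\alpha$, say that $k$ *locks* $(i,\alpha)$ if (1) holds. In that case almost all states along a text for $\alpha$ lie above $k$ and also lock $(i,\alpha)$. The next lemma enumerates a conjecture only while it appears to be locked, an idea known from constructions of prudent learners [Ful90, JSY09].

**Lemma 12.** *There are uniformly partial recursive functions $\chi_{i,k}$ and an r.e. relation "$q$ is $i$-linked to $k$" such that:*

(a) *if $q$ is $i$-linked to $k$, then $\chi_{i,k}\subseteq\eta_{i,q}$;*

(b) *if $k$ locks $(i,\alpha)$, then $\chi_{i,k}=\alpha$ and every $q\ge k$ with $D_q\subseteq\alpha$ is $i$-linked to $k$;*

(c) *if $\chi_{i,k}$ is total, then $k$ locks $(i,\chi_{i,k})$.*

**Proof.** Fix $i$ and $k$. Let $Y_s=\eta_{i,k,s}$ and $Q_s=\{q\ge k:D_q\subseteq Y_s,\ \ell_q\le s\}$. These finite sets increase with $s$. Call $s$ *confirmed* if $D_k\subseteq Y_s$ and $Y_s\subseteq\eta_{i,q}$ for all $q\in Q_s$. This is an r.e. condition. Let $\chi_{i,k}$ be the union of the $Y_s$ with $s$ confirmed. Let $q$ be $i$-linked to $k$ if $q\in Q_s$ for some confirmed $s$.

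For (a), let $q\in Q_s$, and let $s$ and $s'$ be confirmed. Then $Y_{s'}\subseteq Y_{\max(s,s')}\subseteq\eta_{i,q}$. In (b), $\eta_{i,k}=\alpha$ and almost all $s$ are confirmed. In (c), infinitely many $s$ are confirmed. So $D_k\subseteq\chi_{i,k}$, and every $q\ge k$ with $D_q\subseteq\chi_{i,k}$ is linked to $k$. For such $q$, totality and (a) give $\eta_{i,q}=\chi_{i,k}$. □ (**Lemma 12**)

The following is a variant of the domination argument in [CJS18, Lemma 14].

**Lemma 13.** *There is an immune $\Pi_2$ set $A$ such that:*

(a) *for every $n$, some number $\langle n,a\rangle$ is in $A$;*

(b) *for every partial $K$-recursive $\theta$, almost all $b\in A$ satisfy $A\cap(b,\theta(x)]=\emptyset$ for all $x\le2^b$ in the domain of $\theta$.*

**Proof.** Let $G(b)$ be the maximum of $b$ and of all outputs and running times of halting computations $\varphi_d^K(x)$ with $d\le b$ and $x\le2^b$. Let $a_0=0$ and $a_{n+1}=\langle n+1,G(a_n)\rangle$. Since $a_{n+1}>G(a_n)\ge a_n$, the set $A=\{a_0,a_1,\ldots\}$ satisfies (a) and (b).

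Define $a_{n,s}$ in the same way, counting only computations which halt within $s$ steps. This is $K$-recursive, and $a_{n,s}=a_n$ for $s\ge a_n$. So $x=\langle n,a\rangle$ is in $A$ iff $a_{n,s}=x$ for all $s\ge x$. Thus $A$ is $\Pi_2$. An infinite r.e. subset of $A$ would give a recursive $\theta$ with $x<\theta(x)\in A$ for all $x$, contrary to (b). □ (**Lemma 13**)

**Theorem 14.** *For every unbounded nondecreasing recursive $h$, there is a numbering $\psi$ such that:*

(a) *$\psi$ has an $h$-bounded solver;*

(b) *$\psi$ is optimal for $\mathsf{Bc}$-learning;*

(c) *$\psi$ is not $\mathsf{Bc}$-acceptable, even if only the indices of total functions have to be translated.*

**Proof.** Take $A$ from Lemma 13. As $A$ is $\Pi_2$, there are uniformly r.e. sets $U_b$ such that $U_b=\mathbb N$ for $b\in A$ and $U_b$ is finite otherwise. For $b=\langle n,a\rangle$, let $\vartheta_b$ be the restriction of $\varphi_n$ to $U_b$. By Lemma 13(a), $\vartheta$ lists all partial recursive functions.

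The index $3\langle b,x\rangle+\varepsilon$, where $\varepsilon\in\{0,1,2\}$, is said to belong to *block* $b$. The indices $3\langle b,r\rangle$, for $r=0,1,\ldots$, are made into a line with head $\vartheta_b$, called *main line* $b$. That is, each function after the head is defined as the appropriate slice of its predecessor. This ensures that $\psi$ lists all partial recursive functions. Likewise, the indices $3\langle b,r\rangle+1$ form an *auxiliary line* whose head is the $b$-th finite function in a canonical list.

Now let $p=3\langle b,q\rangle+2$, where $b=\langle i,a\rangle$ and $q$ is a state. Let $n(b,k)$ be a $\varphi$-index, computed from $b$ and $k$, of the restriction of $\chi_{i,k}$ to $U_b$. Call $j$ a *candidate* for $p$ if

- $j=\langle n(b,k),a'\rangle$ for some $a'$ and some $k$ to which $q$ is $i$-linked,
- $D_q\subseteq\vartheta_j$, and
- $2(j+1)\le h(p)$.

The candidates can be enumerated uniformly in $p$. By Lemma 12(a), each of them satisfies
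$$\vartheta_j\subseteq\eta_{i,q}. \tag{2}$$
Start with $X_0=\emptyset$. At stage $s$, let $j$ be the least candidate found so far. If $j$ exists and $X_s\subseteq\vartheta_{j,s}$, the stage *copies* $j$ and sets $X_{s+1}=\vartheta_{j,s}$. Otherwise it *waits* and sets $X_{s+1}=X_s$. Let $\psi_p=\bigcup_sX_s$.

**(a)** On an index of a main or auxiliary line, the solver always outputs the next index of that line. On $p$ as above, it outputs at stage $s$ the second index of main line $j$ if the stage copies $j$. If the stage waits, it outputs the second index of the auxiliary line with head $X_s$.

Once a stage copies $j$, all later stages do so until a smaller candidate appears. During a run of waiting stages, $X_s$ is constant. There are at most $h(p)/2$ candidates, so the stages split into at most $h(p)+1$ intervals with constant output. If the last interval copies $j$, then $\psi_p=\vartheta_j$. If it waits, then $\psi_p$ is the final $X_s$. In both cases the last output is a fixed point of $\psi_p$.

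**(b)** Given a learner $\varphi_i$, choose $b=\langle i,a\rangle\in A$ and let
$$M(\sigma)=3\langle b,\mathrm{st}(\sigma)\rangle+2.$$
Suppose that $\varphi_i$ $\mathsf{Bc}_\varphi$-learns $\alpha$. Let $k$ lock $(i,\alpha)$ and choose $j^*=\langle n(b,k),a'\rangle\in A$. Then $\vartheta_{j^*}=\alpha$.

Consider a sufficiently long initial segment of a text for $\alpha$, its state $q$ and the output $p$ of $M$ on it. Then $q\ge k$ and $\eta_{i,q}=\alpha$. The outputs along the text are distinct, so $h(p)\ge2(j^*+1)$. By Lemma 12(b), $j^*$ is a candidate for $p$. Moreover, $D_q$ is large enough that no $j\le j^*$ has $D_q\subseteq\vartheta_j\subsetneq\alpha$. By (2), the least candidate $j$ therefore has $\vartheta_j=\alpha$.

Also by (2), every $X_s$ is contained in $\alpha$. After $j$ has been found, the construction thus waits only finitely long and then copies $j$ forever. Hence $\psi_p=\alpha$.

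**(c)** For $b=\langle i,a\rangle$, define the partial recursive function $P_b(\sigma)=\eta_{i,\mathrm{st}(\sigma)}(|\sigma|)$. Say that $P_b$ *predicts* a total function $f$ if $P_b(f[n])=f(n)$ for almost all $n$. The blocks have the following property.

(∗) *If a total function $f$ has an index in block $b$, then $b\in A$, and main line $b$ carries $f$ or $P_b$ predicts $f$.*

For indices on lines this follows from Lemma 5. For the other indices, $f$ equals $\vartheta_j$ for a candidate $j$, so it is contained in the restriction of some $\chi_{i,k}$ to $U_b$. Then $b\in A$ and $f=\chi_{i,k}$, and Lemma 12(c) shows that $P_b$ predicts $f$.

Next one diagonalises against finitely many predictors, in the manner of the hierarchy theorems for teams [Smi82, Dal83]. A *segment* is a sequence $f[n]$ with $f\in\mathcal F$. Given $b$ and $v$, let $\sigma_0=f_v[1]$ and $J_0=\{0,\ldots,b\}$. Given $(\sigma_r,J_r)$, search with oracle $K$ for a segment $\sigma\sqsupseteq\sigma_r$ and a $c\in J_r$ such that $P_c$ is undefined on all segments extending $\sigma$. If they are found, let $\sigma_{r+1}=\sigma$ and $J_{r+1}=J_r-\{c\}$.

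If $(\sigma_r,J_r)$ is defined, let $e(b,v,r)$ be a $\varphi$-index for the following procedure. It starts with $\sigma_r$ and builds a function in rounds. In each round and for each $c\in J_r$, it searches for a segment $\tau$ extending the current one with $P_c(\tau){\downarrow}$. It moves to $\tau$ and appends a value $\langle|\tau|,v'\rangle$ different from $P_c(\tau)$. Each round ends by prolonging the segment by one more value.

The function $e$ is partial $K$-recursive. There is a last $r\le b+1$ for which $(\sigma_r,J_r)$ is defined. For this $r$, all searches of the procedure succeed, so $\varphi_{e(b,v,r)}$ is a member of $\mathcal F$ with value $\langle0,v\rangle$ at $0$. No $P_c$ with $c\le b$ predicts it: those with $c\in J_r$ err infinitely often, and the others are undefined on almost all its segments.

Now assume that a recursive $t$ is a $\mathsf{Bc}$-translation on the indices of total functions. Let $B(d)$ be the largest block containing an index $t(d,s)$, if there is a largest one. The function $B$ is partial $K$-recursive. If $\varphi_d$ is total, then by (∗) the r.e. set of these blocks is contained in $A$ up to finitely many elements. It is finite because $A$ is immune, so $B(d)$ is defined. Put
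$$\theta(\langle b,\langle v,r\rangle\rangle)=B(e(b,v,r)).$$
Take $b\in A$ so large that Lemma 13(b) applies to $\theta$ and $\langle b,\langle b+1,b+1\rangle\rangle\le2^b$. By Lemma 5, there is a $v\le b+1$ such that none of the main lines $0,\ldots,b$ carries a member of $\mathcal F$ with value $\langle0,v\rangle$ at $0$. Take the last $r$ for these $b$ and $v$, and let $f=\varphi_{e(b,v,r)}$.

By (∗), every index of $f$ lies in a block which is in $A$ and larger than $b$. The translation outputs such an index. Hence $A$ meets the interval $(b,\theta(\langle b,\langle v,r\rangle\rangle)]$, contrary to the choice of $b$. □ (**Theorem 14**)

Effective optimality for $\mathsf{Bc}$-learning implies $\mathsf{Bc}$-acceptability [CJS18, Proposition 7], so part (b) cannot be made effective. The next result shows that a solver does not strengthen that implication. It also supplements [CJS18, Theorem 24], where the same optimality properties are obtained in a numbering which is not a $\mathsf{VacKrt}$-numbering.

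**Theorem 15.** *For every unbounded nondecreasing recursive $h$, some numbering with an $h$-bounded solver is effectively optimal for $\mathsf{Bc}$-learning, is optimal for none of $\mathsf{Fin}$, $\mathsf{Ex}$, $\mathsf{Vac}$, and hence is not $\mathsf{Vac}$-acceptable.*

**Proof.** Repeat the preceding construction, with $n(b,k)$ an index of the unrestricted function $\chi_{i,k}$. Part (a) is unchanged. In part (b) one can take $b=\langle i,0\rangle$, so the new learner is obtained effectively.

Suppose that $\{f_v:v\in\mathbb N\}$ is $\mathsf{Vac}_\psi$-learnable. Taking the largest conjecture on the canonical text gives a $K$-recursive bound on some index of $f_v$. Each total $\psi_p$ is carried by a main line $j\in A$ with $j\le\max(p,h(p))$. So there is a total $K$-recursive $\theta$ such that each of $f_0,\ldots,f_{b+1}$ is carried by a main line $j\in A$ with $j\le\theta(b)$. By Lemma 5, one of these $j$ exceeds $b$. This contradicts Lemma 13(b). □ (**Theorem 15**)

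## 5 When One Mind Change is Allowed

It remains to show that the conclusion of Theorem 10 cannot be raised to acceptability, even for $m=1$. The proof is a finite injury argument. A conjecture may give up its own fixed point and use that of a later conjecture instead.

**Theorem 16.** *There is a numbering $\psi$ such that:*

(a) *$\psi$ has a $1$-bounded solver;*

(b) *$\psi$ is effectively optimal for $\mathsf{Bc}$-learning;*

(c) *no recursive function maps every $v$ to a $\psi$-index of the constant function $v$. In particular, $\psi$ is not acceptable.*

**Proof.** Identify the indices effectively with *nodes* $(w,z)$, where $w=(i,q)$ consists of a number and a state, and $z$ is a binary string. The *depth* of the node is $|z|$. The nodes with the same $w$ form the *tree* $w$, whose *root* is its node of depth $0$. Write $\eta_w$ for $\eta_{i,q}$. Define an r.e. relation by
$$(i,q)\preceq(i,q')\iff q\le q'\text{ and }D_{q'}\subseteq\eta_{i,q}.$$
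If $q$ locks $(i,\alpha)$ and $w=(i,q)\preceq w'$, then $\eta_w=\eta_{w'}=\alpha$.

Each node $(w,z)$ has a *pointer*, initially directed to $(w,z0)$. Each tree is initially *fresh*. It may become *held* by a number $j\ge1$ and may afterwards be *released*, which is permanent. The functions $\psi_c$ are enumerated in stages. To say that $c$ *receives its slice* of $X$ means that $X^{[c]}$ is enumerated into $\psi_c$. There are four rules.

1. **Copying.** At stage $s$, whenever a node $p$ of positive depth points to $c$, the node $c$ receives its slice of the part of $\psi_p$ enumerated before this stage. If the tree $w$ is not held, then $(w,0)$ receives its slice of $\eta_{w,s}$. In that case $\eta_{w,s}$ is also enumerated at the root, unless the root has been redirected by rule 4.
2. **Switching.** For each $j\ge1$, the first time a node $(w,z0z')$ with $|z|=j$ appears in the range of $\varphi_j$, the pointer of $(w,z)$ moves to $(w,z1)$.
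3. **Taking.** Suppose that $j\ge1$ holds no tree and $w$ is fresh. Suppose further that $\varphi_j(\langle j,n\rangle)=(w,0^r)$ for some $r\le j$, and that the value $\langle j,n\rangle$ has appeared in the range of $\psi_{(w,0^j)}$. Then $j$ takes hold of $w$, with *witness* $n$.
4. **Redirecting.** Suppose that $j$ holds $w$, the root of $w$ has not been redirected, some $j'>j$ holds $w'$, and $w\preceq w'$. Let $c=(w',0)$, and suppose that the $c$-th slice of the part enumerated at the root of $w$ is contained in $\eta_{w'}^{[c]}$. Then $w'$ is released and the pointer of this root moves to $c$. From now on the root enumerates the function whose $c$-th slice is $\eta_{w'}^{[c]}$ and whose other slices are those of $\eta_w$.

The function in rule 4 extends the part already enumerated, so each $\psi_c$ is a function. At stage $s$, after copying and switching, carry out the least instance of rule 3 or 4 whose conditions have been verified by a search of length $s$, if there is one. Each instance is carried out at most once, so none remains applicable forever.

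A number $j$ loses a tree only when a root held by a smaller number is redirected. Each root is redirected at most once. By induction, each $j$ takes only finitely many trees.

**(a)** The solver outputs the current target of the pointer, which moves at most once. For a node of positive depth, the final target is a fixed point by rule 1. A root which is never redirected copies from $\eta_w$ at the same stages as $(w,0)$, so $(w,0)$ is a fixed point of its function. If the root is redirected to $c=(w',0)$, then $w'$ is released, so $\psi_c=\eta_{w'}^{[c]}$. Again the target is a fixed point.

**(b)** Given a learner $\varphi_i$, let the new learner output on $\sigma$ the root of the tree $(i,\mathrm{st}(\sigma))$. Suppose that $\varphi_i$ $\mathsf{Bc}_\varphi$-learns $\alpha$, and fix a text for $\alpha$. After discarding finitely many initial segments, all its states lock $(i,\alpha)$. The corresponding trees $w_0,w_1,\ldots$ are distinct and satisfy $w_n\preceq w_{n'}$ for $n<n'$.

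Call a tree *stuck* if it is held forever and its root is never redirected. If $w_n$ is not stuck, its root computes $\alpha$ by rule 1 or rule 4. Suppose that $w_n$ and $w_{n'}$, where $n<n'$, are stuck with holders $j$ and $j'$. Then $j\ne j'$. If $j<j'$, rule 4 would remain applicable forever, since the part enumerated at the root of $w_n$ lies in $\alpha=\eta_{w_{n'}}$. So the holders of the stuck trees strictly decrease along the text. Only finitely many $w_n$ are stuck, and the new learner succeeds.

As every class with a single partial recursive member is learnable, this also shows that $\psi$ lists all partial recursive functions.

**(c)** Suppose that $j\ge1$ and $\psi_{\varphi_j(v)}$ is the constant function $v$ for every $v$. Rule 2 is never applied for $j$: it would leave finite functions at $(w,z0)$ and at all its descendants, among them a value of $\varphi_j$. Consequently no node $(w,z0z')$ with $|z|=j$ is a value of $\varphi_j$, and all nodes $(w,z1z')$ with $|z|=j$ compute the empty function. Thus every value of $\varphi_j$ has depth at most $j$.

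The nodes $\varphi_j(\langle j,n\rangle)$ are distinct, so they lie in infinitely many trees. Choose $n$ such that the tree $w$ of this node is never taken by a number up to $j$ and undergoes no switch at a depth up to $j$. Only finitely many trees are excluded by these conditions. The node computes a nonempty function, so it is $(w,0^r)$ for some $r\le j$.

If some $j'>j$ took $w$, then a value $\langle j',n'\rangle$ would have reached $(w,0^{j'})$ while $w$ was fresh. By rule 1, this value would also occur at $(w,0^r)$, which is impossible. So $w$ stays fresh, and $(w,0^j)$ computes the constant $\langle j,n\rangle$. From some stage on, rule 3 is therefore applicable to $j$ and $w$ whenever $j$ holds no tree. Since $j$ takes only finitely many trees, it holds some tree $w^*$ forever, with a witness $n^*$.

Let $p=\varphi_j(\langle j,n^*\rangle)$, a node of $w^*$. If $p$ has positive depth or is a root which is never redirected, then $\psi_p$ is finite. Otherwise $\psi_p$ has a slice $\psi_{(w',0)}$, where $w'$ was taken by some $j'>j$. This slice has a value of the form $\langle j',n'\rangle$. In neither case is $\psi_p$ the constant $\langle j,n^*\rangle$, a contradiction. □ (**Theorem 16**)

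This completes the proof of Theorem 4.

## 6 Conclusion

The implication of Case, Jain and Stephan fails for behaviourally correct convergence. What optimality for $\mathsf{Bc}$-learning yields instead depends on the mind changes needed for self-reference. Without mind changes it gives acceptability, with a constant number it gives $\mathsf{Ex}$-acceptability, and with an unbounded nondecreasing recursive bound it gives none of the four forms of acceptability. Each of these statements is best possible within that scale. A finer question not addressed here is whether the translation in Theorem 10 can itself be chosen with a constant number of mind changes.
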